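# Stability of Time-Varying Feedback via Frozen Poles: The Sharp Radius tan(π/4d) and Applications to Non-Stochastic Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Time-varying linear feedback is a natural benchmark for online control, but a sequence of stabilizing gains need not stabilize. In this paper, we determine how small the closed-loop poles must be to rule this out. For every controllable single-input system with $d$ states, the closed loops whose poles have modulus at most $\rho$ have joint spectral radius exactly $\rho\cot(\pi/4d)$. Hence all such gain sequences are stable if and only if $\rho<\tan(\pi/4d)$, and one explicit quadratic Lyapunov function certifies this. For $\rho\ge1/2$, we find the exact number of steps for which each gain must be held. We then turn to non-stochastic control. The same radius decides whether disturbance-action policies can approximate the benchmark, and it marks a phase transition in minimax dynamic regret. Against gains of path length $P$, this regret is $\Theta(\sqrt{T(1+P)})$ below the radius. It gains a term $\Theta(P^2)$ at the radius and a term $e^{\Theta(P)}$ above it.

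## 1 Introduction

Non-stochastic control (Agarwal et al., 2019) is a game played on a known linear system over $T$ steps. A controller chooses inputs, and an adversary chooses disturbances and convex costs. *Static regret* compares the controller with the best fixed feedback gain.

Zhou, Xu and Tzoumas (2023) propose a stronger benchmark, the best time-varying feedback $u_t=-K_tx_t$. Their Proposition 2 asks only that each $K_t$ be strongly stable on its own. It asserts that *Disturbance-Action Control* (DAC) policies then approximate the benchmark, which reduces the problem to online convex optimization with memory. This benchmark raises three challenges.

- **Challenge I: Products Are Not Powers.** Strong stability controls the powers of one closed loop. The proof of that proposition applies the same estimate to products of different closed loops, and such products can grow.
- **Challenge II: A Continuum of Gains.** The worst growth rate is a joint spectral radius. This quantity is hard to compute even for two matrices (Tsitsiklis and Blondel, 1997), and our family is infinite and generally non-convex.
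- **Challenge III: An Unbounded Benchmark.** If products grow, the benchmark's state can become arbitrarily large, and the usual regret bounds no longer apply.

These challenges lead to the following question.

**Question.** *How stable must each gain be, or how long must it be held, for every sequence of gains to be stable? What happens to dynamic regret beyond that point?*

**Table 1.** Stability conditions for single-input feedback with $d\ge2$ states and poles of modulus at most $\rho$. The matrix $E$ is defined in (2).

| Reference | Gain sequences | Condition | Necessary? |
|---|---|---|---|
| Test of Bauer et al. (1993) | arbitrary | $\rho<2^{1/d}-1\sim0.693/d$ | only for $d=2$ |
| **Theorem 1** | arbitrary | $\rho<\tan(\pi/4d)\sim0.785/d$ | **yes** |
| Desoer (1970) | slowly varying | small enough increments | no |
| **Theorem 2** ($\rho\ge1/2$) | held at least $\tau$ steps | $\rho^\tau\lVert E^\tau\rVert<1$ | **yes** |

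**Contributions.** We answer the Question as follows.

- *Stability contributions.* We find the sharp pole radius (Section 4) and, for $\rho\ge1/2$, the exact dwell time (Section 5). Both depend on the plant only through its dimension. With two independent inputs, no radius is safe.
- *Regret contributions.* We show that DAC policies approximate the benchmark exactly when $\rho$ is below the sharp radius. We determine the minimax dynamic regret below, at and above it (Section 6).
- *Technical contribution.* We exhibit coordinates in which every closed loop is an average of block-diagonal discrete integration matrices. In these coordinates the two extreme pole placements are negative transposes of each other, so the resulting norm bound is attained.

## 2 Related Work

We review the stability of time-varying recurrences, then online control, then the classical tools that we use.

**Stability of Time-Varying Recurrences.** A monic recurrence is stable under arbitrary variation if the absolute values of its other coefficients have sum uniformly below one (Bauer et al., 1993). For roots of modulus at most $\rho$, this test reads $(1+\rho)^d<2$. Slow variation also suffices (Desoer, 1970; Moulines et al., 2005). Shorten and Narendra (2003) characterize common quadratic Lyapunov functions for a pair of companion matrices in continuous time. For a given finite family, dwell times can be bounded by matrix inequalities (Geromel and Colaneri, 2006); see the survey of Shorten et al. (2007). To our knowledge, neither the sharp radius in general dimension nor the exact dwell time was known for the family of all gains with poles in a disc.

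**Online Control.** Stability of products is usually imposed, or enforced through slow variation (Cohen et al., 2018; Gradu et al., 2020). Zhao et al. (2023) obtain dynamic regret $\widetilde O(\sqrt{T(1+P)})$ against DAC sequences, with $P$ measured in DAC parameters. Baby and Wang (2022) obtain a faster rate for quadratic costs. Xu (2026) reduces control against general policy classes to learning with switching costs, with explicit rates when benchmark trajectories or their gaps are bounded. We determine when time-varying feedback has this boundedness, and what the regret is when it does not.

**Classical Tools.** The convex hull of the real stable polynomials was found by Fam and Meditch (1978). Lemma 1 is a discrete Wirtinger inequality of the type in Fan, Taussky and Todd (1955). The sign pattern in Lemma 2 goes back to Knichal (see Pták, 1968). Theorem 1 has a continuous relative in Schoenberg (1936): a nonzero entire function that vanishes somewhere in $[-1,1]$, as does each of its derivatives, has exponential type at least $\pi/4$.

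## 3 Problem Formulation

We consider the known system
$$x_{t+1}=Ax_t+bu_t+w_t,\qquad x_0=0,\qquad t=0,\dots,T, \tag{1}$$
with $x_t\in\mathbb R^d$, $d\ge2$, and $u_t\in\mathbb R$. Write $s_t=(x_t,u_t)$. The controller chooses $u_t$, pays $c_t(s_t)$, and then observes $c_t$ and $x_{t+1}$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

**Assumption 1 (Controllability and Bounded Noise).** The pair $(A,b)$ is controllable, and $|w_t|\le1$.

**Assumption 2 (Convex Costs).** Each $c_t$ is convex and differentiable, with $|\nabla c_t(s)|\le1+|s|$.

**Definition 1 (Admissible Gains).** Fix $\rho\in(0,1)$. The *poles* of a real row vector $K$ are the eigenvalues of $F(K)=A-bK$. The gain is *admissible* if all its poles have modulus at most $\rho$. The set of admissible gains is $\mathcal K_\rho$.

By pole placement, the characteristic polynomial of $F(K)$ is an affine bijection from gains to real monic polynomials of degree $d$. Thus $\mathcal K_\rho$ is compact. Let $K^\circ$, $K^+$ and $K^-$ place all poles at $0$, $\rho$ and $-\rho$, respectively. The letter $C$ and all asymptotic constants depend only on $(A,b,\rho)$, unless stated otherwise.

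**Definition 2 (Stability and Dwell Time).** For a gain sequence $(K_t)$, put $F_t=F(K_t)$ and $\Phi(t,s)=F_{t-1}\cdots F_s$. A class of sequences is *stable* if $\|\Phi(t,s)\|$ decays exponentially in $t-s$, uniformly over the class. A sequence has *dwell time* $\tau$ if its changes are at least $\tau$ steps apart.

**Definition 3 (Minimax Dynamic Regret).** Let $s_t^*=(x_t^*,-K_tx_t^*)$ be the trajectory of (1) under the gains $(K_t)$. Define
$$\mathcal R_T(P)=\inf_{\text{controllers}}\ \sup_{(c_t,w_t,K_t)}\ \sum_{t=0}^T\big(c_t(s_t)-c_t(s_t^*)\big),$$
where $K_t\in\mathcal K_\rho$ and the *path length* $\sum_{t=1}^T|K_t-K_{t-1}|$ is at most $P$.

Controllers are deterministic. Our lower bounds use oblivious random costs, so they also cover randomized controllers.

**Problem 1 (Time-Varying Feedback as a Benchmark).** Determine when the admissible sequences, with or without a dwell time, are stable. Determine the order of $\mathcal R_T(P)$.

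## 4 The Sharp Pole Radius for Arbitrary Gain Sequences

To state the answer, we define
$$\rho_d=\tan\frac{\pi}{4d},\qquad \theta=\frac{\rho}{\rho_d},\qquad E=\begin{pmatrix}1&&&\\2&1&&\\\vdots&\ddots&\ddots&\\2&\cdots&2&1\end{pmatrix}\in\mathbb R^{d\times d}. \tag{2}$$

**Theorem 1 (Sharp Pole Radius).** *We have $\|E\|=1/\rho_d$. There is an invertible matrix $Q$ such that*
$$\|QF(K)Q^{-1}\|\le\theta\quad\text{for all }K\in\mathcal K_\rho,$$
$$QF(K^+)Q^{-1}=\rho E,\qquad QF(K^-)Q^{-1}=-\rho E^\top.$$
*Consequently, the joint spectral radius $\lim_k\max_{(K_t)}\|\Phi(k,0)\|^{1/k}$ equals $\theta$, and alternating $K^+$ and $K^-$ attains it. The admissible sequences are stable if and only if $\rho<\rho_d$.*

Below the radius, $|Qx|^2$ is a Lyapunov function for all admissible gains at once. Appendix A gives $Q$ explicitly.

**Remark 1 (Recurrences and Time-Varying Plants).** Only the closed loops enter Theorem 1. It therefore applies to real scalar recurrences of order $d$ with time-varying coefficients. It also applies to plants $A_t=A+ba_t$, $B_t=\beta_tb$, with row vectors $a_t$ and scalars $\beta_t\ne0$.

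Because the certificate is quadratic, it transfers to discs elsewhere on the real axis. These include discs near $1$, where the coefficient test of Table 1 gives nothing.

**Corollary 1 (Off-Center Discs).** *Let $-1<a<1$. The gains whose poles all satisfy $|z-a|\le\rho|1-az|$ have a common strict quadratic Lyapunov function if and only if $\rho<\rho_d$.*

The restriction to one input is necessary.

**Proposition 1 (No Safe Radius with Two Inputs).** *If $(A,B)$ is controllable and $\operatorname{rank}B\ge2$, then some periodic sequence of two gains, each with all poles at zero, is exponentially unstable.*

## 5 Exact Dwell-Time Guarantees

When $\rho\ge\rho_d$, stability can be restored by holding each gain long enough. The same matrix $E$ determines how long.

**Theorem 2 (Exact Dwell Time).** *Let $\tau\ge1$ be an integer. Suppose that $\rho\ge1/2$ or that $\tau\ge(d-1)/(1-\rho)$. Then the admissible sequences with dwell time $\tau$ are stable if and only if*
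$$\rho^\tau\|E^\tau\|<1. \tag{3}$$
*Condition (3) is necessary for all $\rho$ and $\tau$. For fixed $d$ and $\rho=1-\gamma$, the least stabilizing dwell time is $(d-1+o(1))\,\gamma^{-1}\ln(1/\gamma)$ as $\gamma\to0$.*

For $d=2$, we have $\|E^\tau\|=\tau+\sqrt{\tau^2+1}$. For example, with $\rho=0.9$, a dwell time of $43$ suffices and $42$ does not, on every controllable single-input plant with two states.

## 6 Application to Non-Stochastic Control

### 6.1 When DAC Policies Suffice

A DAC policy with horizon $H$ and base gain $K^\circ$ plays
$$u_t=-K^\circ x_t+\sum_{i=0}^{H-1}M_t^{[i]}w_{t-1-i},$$
where $w_t=0$ for $t<0$. Extend gain sequences constantly outside $[0,T]$. Zhou et al. (2023) use the coefficients $M_t^{[i]}=(K^\circ-K_t)\Phi(t,t-i)$.

**Corollary 2 (Exact Range of DAC Approximation).**

1. *If $\rho<\rho_d$, these coefficients give $|s_t-s_t^*|\le C\theta^H$ for every admissible sequence. They satisfy $|M_t^{[i]}|\le C\theta^i$, and their path length is at most $C$ times that of the gains.*
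2. *If $\rho\ge\rho_d$, there are admissible gains, disturbances and linear costs for which the benchmark's total cost is $-\Omega(T^2)$. Every DAC sequence with a fixed stabilizing base gain and bounded $\sum_i|M_t^{[i]}|$ has total cost at most linear in $T$ in absolute value.*

**Remark 2 (Relation to Strong Stability).** A $(\kappa,\gamma)$-strongly stable gain lies in $\mathcal K_{1-\gamma}$. Conversely, if $\rho<1-\gamma$, all gains in $\mathcal K_\rho$ are $(\kappa,\gamma)$-strongly stable for one $\kappa$ (Appendix C.1). So on our systems, the approximation asserted in Proposition 2 of Zhou et al. holds for every $\kappa$ when $1-\gamma<\rho_d$, with decay rate $(1-\gamma)/\rho_d$. It fails for large $\kappa$ when $1-\gamma>\rho_d$.

### 6.2 The Controller

The upper bounds are attained by gradient descent with memory (Zinkevich, 2003; Anava et al., 2015) on weighted DAC coefficients. Its only projection is a rescaling. The constants $\beta\in(0,1)$ and $r$ are fixed in Appendix C.3.

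**Algorithm 1.** Set $\eta=\sqrt{(1+P)/T}$ and $\mu_0=0$. For $t=0,\dots,T$:

1. Form $\phi_t=(\beta^iw_{t-1-i})_{0\le i<T}$ and play $u_t=-K^\circ x_t+\langle\mu_t,\phi_t\rangle$.
2. Observe $c_t$ and recover $w_t$ from (1).
3. Let $f_t(\mu)$ be the cost at step $t$ had $\mu$ been used at every step.
4. Let $\mu_{t+1}$ be the projection of $\mu_t-\eta\nabla f_t(\mu_t)$ onto $\{|\mu|\le r\}$.

### 6.3 Minimax Dynamic Regret

**Theorem 3 (Phase Transition in Dynamic Regret).** *For $T\ge2$ and $0\le P\le T$,*
$$\mathcal R_T(P)=\begin{cases}\Theta\big(\sqrt{T(1+P)}\big)&\text{if }\rho<\rho_d,\\[2pt]\Theta\big(\sqrt{T(1+P)}+P^2\big)&\text{if }\rho=\rho_d.\end{cases}$$
*If $\rho_d<\rho<1$, then*
$$C^{-1}\big(\sqrt{T(1+P)}+e^{P/C}\big)\le\mathcal R_T(P)\le C\big(\sqrt{T(1+P)}+e^{CP}\big).$$

The path length at which regret becomes linear thus drops from order $T$ to order $\sqrt T$, and then to order $\log T$.

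**Remark 3 (Comparison with the Earlier Bound).** Below the radius, Theorem 3 measures path length in the gains themselves. It has none of the loss-variation, gradient-variation or logarithmic terms in Theorem 3 of Zhou et al. (2023). At and above the radius, every controller can be forced to incur superlinear regret.

**Remark 4 (Costs Bounded Below).** The extra terms require costs that can reward a large state, such as linear costs. If also $c_t\ge c_t(0)-1$ everywhere, Algorithm 1 has regret $O(\sqrt{T(1+P)})$ for every $\rho<1$ (Appendix C.3).

## 7 Conclusion

We showed that $\tan(\pi/4d)$ is the sharp pole radius for time-varying single-input feedback (Theorem 1). It governs both DAC approximation (Corollary 2) and minimax dynamic regret (Theorem 3). We also found the exact dwell time for $\rho\ge1/2$ (Theorem 2). We have not settled whether (3) is sufficient in the remaining range, where $d\ge3$, $\rho_d\le\rho<1/2$ and $1<\tau<(d-1)/(1-\rho)$.

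## Appendix A Stability Analysis for Arbitrary Gain Sequences

### A.1 Proof of Theorem 1

**Coordinates.** Let $\ell$ be the last row of $[b,Ab,\dots,A^{d-1}b]^{-1}$. Then $\ell A^ib=0$ for $i\le d-2$, and $\ell A^{d-1}b=1$. Fix $K\in\mathcal K_\rho$ and put $G=F(K)/\rho$. By induction,
$$\ell G^i=\ell(A/\rho)^i\qquad(0\le i<d). \tag{4}$$
These rows do not depend on $K$. They form a basis, because the matrix $(\ell A^{i+j}b)_{0\le i,j<d}$ is anti-triangular with ones on the anti-diagonal. Define
$$p_j(z)=(z+1)^j(z-1)^{d-j}\quad(0\le j\le d),$$
$$q_j(z)=(z+1)^{j-1}(z-1)^{d-j}\quad(1\le j\le d).$$
The $q_j$ vanish to distinct orders at $1$, so they form a basis of the polynomials of degree less than $d$. Let $Q$ have rows $\ell q_j(A/\rho)=\ell q_j(G)$. It is invertible and independent of $K$.

Fix $x$ and set $y_j=\frac12\ell p_j(G)x$. Since $p_j=(z+1)q_j$ and $p_{j-1}=(z-1)q_j$,
$$(Qx)_j=y_j-y_{j-1},\qquad (QGx)_j=y_j+y_{j-1}. \tag{5}$$

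**The characteristic polynomial.** Let $\chi$ be the characteristic polynomial of $G$. It is real, with roots in the closed unit disc. Its factors, for real $\lambda$ and for conjugate pairs respectively, are
$$z-\lambda=\tfrac{1+\lambda}2(z-1)+\tfrac{1-\lambda}2(z+1),$$
$$(z-\lambda)(z-\bar\lambda)=\tfrac{|1+\lambda|^2}4(z-1)^2+\tfrac{1-|\lambda|^2}2(z-1)(z+1)+\tfrac{|1-\lambda|^2}4(z+1)^2.$$
All the weights are nonnegative. Multiplying gives $\chi=\sum_{m=0}^d\pi_mp_m$ with $\pi_m\ge0$. Comparing leading coefficients gives $\sum_m\pi_m=1$. By the Cayley–Hamilton theorem,
$$\sum_m\pi_my_m=0. \tag{6}$$

**The norm bound.** Put $\xi=Qx$. For each $m$, the first identity in (5) gives
$$y_j+y_{j-1}-2y_m=\begin{cases}\xi_j+2\sum_{m<i<j}\xi_i,&j>m,\\-\xi_j-2\sum_{j<i\le m}\xi_i,&j\le m.\end{cases}$$
The right side is $(V_m\xi)_j$, where $V_m=\operatorname{diag}(-E_m^\top,E_{d-m})$ and $E_k$ is the leading $k\times k$ block of $E$. Average over $m$ with weights $\pi_m$, and use (5) and (6):
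$$QGQ^{-1}=\sum_{m=0}^d\pi_mV_m.$$
Each $V_m$ has norm at most $\|E\|$, which equals $1/\rho_d$ by Lemma 1 below. Hence $\|QF(K)Q^{-1}\|\le\theta$.

**Sharpness.** For $K^+$ we have $\chi=p_0$, and $V_0=E$. For $K^-$ we have $\chi=p_d$, and $V_d=-E^\top$. So $F(K^-)F(K^+)$ is similar to $-\rho^2E^\top E$, whose spectral radius is $\theta^2$. The remaining claims follow. ∎

### A.2 Supporting Lemma

**Lemma 1 (Discrete Wirtinger Inequality).** $\|E\|=\cot(\pi/4d)$.

*Proof.* Write $\xi_j=y_j-y_{j-1}$ with $y_0=0$, so that $(E\xi)_j=y_j+y_{j-1}$. Put
$$U=\sum_{j=1}^d(y_j^2+y_{j-1}^2),\qquad W=2\sum_{j=1}^dy_jy_{j-1}.$$
Then $|E\xi|^2/|\xi|^2=(U+W)/(U-W)$. Let $\varphi=\pi/(2d)$ and $\sigma_j=\sin j\varphi$. Sum the inequalities
$$2y_jy_{j-1}\le\frac{\sigma_{j-1}}{\sigma_j}y_j^2+\frac{\sigma_j}{\sigma_{j-1}}y_{j-1}^2\qquad(2\le j\le d).$$
The resulting coefficient of $y_j^2$ is $(\sigma_{j-1}+\sigma_{j+1})/\sigma_j=2\cos\varphi$ for $1\le j<d$, and $\cos\varphi$ for $j=d$. Thus $W\le U\cos\varphi$, with equality at $y=\sigma$. Therefore $\|E\|^2=(1+\cos\varphi)/(1-\cos\varphi)=\cot^2(\varphi/2)$. ∎

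### A.3 Proof of Corollary 1

The stated disc lies inside the unit disc. For a closed loop $F$ with poles in it, set
$$G=\rho^{-1}(F-aI)(I-aF)^{-1},\qquad \ell'=\ell(I-aA)^{d-1}.$$
Then $G$ is real, with spectrum in the closed unit disc. For $i<d$,
$$\ell'G^i=\rho^{-i}\ell(A-aI)^i(I-aA)^{d-1-i}.$$
These rows do not depend on the gain, and they form a basis because $a^2\ne1$. Pole placement realizes both polynomials $(z\mp1)^d$ for $G$.

Appendix A.1 used only these properties. Hence the matrices $\rho G$ are strict contractions in a common inner-product norm if and only if $\rho<\rho_d$. In any such norm $|\cdot|_*$,
$$|(I-aF)x|_*^2-|(F-aI)x|_*^2=(1-a^2)\big(|x|_*^2-|Fx|_*^2\big).$$
So $F$ is a strict contraction exactly when $\rho G$ is. ∎

### A.4 Proof of Proposition 1

After feedback and changes of state and input coordinates, a controllable system consists of $\operatorname{rank}B$ shift registers, each fed by its own input (Brunovský, 1970). Take two of them, of lengths $n_1$ and $n_2$.

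The first gain feeds twice the last cell of register 1 into register 2, and sets the other inputs to zero. The second gain exchanges the roles of the registers. Both closed loops are nilpotent, since their graphs are acyclic. Apply the first gain for $n_1$ steps and the second for $n_2$ steps. A unit in the first cell of register 1 returns there multiplied by $4$. ∎

## Appendix B Dwell-Time Analysis

Throughout this appendix, $n=d-1$ and $\Lambda_\tau=\|E^\tau\|$.

### B.1 Proof of Theorem 2

**Necessity.** Alternate $K^-$ and $K^+$, holding each for $\tau$ steps. By Theorem 1, the period map $F(K^+)^\tau F(K^-)^\tau$ is similar to $(-1)^\tau\rho^{2\tau}E^\tau(E^\tau)^\top$. Its spectral radius is $(\rho^\tau\Lambda_\tau)^2$, so stability requires (3).

**Sufficiency.** Assume (3). By Lemma 3 below, either hypothesis of the theorem gives $\tau\ge n/(1-\rho)$. In particular, $\tau\ge d$.

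Let $R$ be the matrix with rows (4), indexed from $0$. By Cayley–Hamilton, entry $(i,j)$ of $RG^kR^{-1}$ is the coefficient of $z^j$ in the remainder of $z^{k+i}$ modulo $\chi$. With $a_{m,j}$ as in Lemma 2 below, define the positive matrix $N_k=(a_{k+i,j})_{0\le i,j\le n}$ for $k\ge d$.

For $m\ge\tau$ we have $\rho m/(m-n)\le1$. Lemma 2 therefore gives, for every $K\in\mathcal K_\rho$ and $k\ge\tau$,
$$\big|(RF(K)^kR^{-1})_{ij}\big|\le\rho^k(N_k)_{ij}\le\rho^\tau(N_\tau)_{ij}. \tag{7}$$
Let $D=\operatorname{diag}((-1)^j)$. The equality cases of Lemma 2 give
$$RF(K^+)^\tau R^{-1}=(-1)^n\rho^\tau N_\tau D,\qquad RF(K^-)^\tau R^{-1}=(-1)^{n+\tau}\rho^\tau DN_\tau.$$
So the period map above is also similar to $(-1)^\tau\rho^{2\tau}N_\tau^2$. It follows that $N_\tau$ has spectral radius $\Lambda_\tau$.

Let $\omega>0$ be the Perron vector of $N_\tau$, and use the norm $\max_i|(Rx)_i|/\omega_i$. By (7), every $F(K)^k$ with $k\ge\tau$ has induced norm at most $\rho^\tau\Lambda_\tau<1$.

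Any interval $[s,t)$ of a sequence with dwell time $\tau$ splits into constant pieces with lengths in $[\tau,2\tau)$, and at most two shorter end pieces. There are at least $(t-s)/(2\tau)-1$ pieces of the first kind. The end pieces contribute a bounded factor. This proves stability.

**Asymptotics.** By (9) below, the entries of $E^\tau$ are polynomials in $\tau$ of degree at most $n$, and the corner entry has degree $n$. So $\ln\Lambda_\tau=n\ln\tau+O_d(1)$. By Lemma 3, condition (3) forces $\tau\ge n/\gamma$, and hence $\tau\ln(1/\rho)\ge n\ln(1/\gamma)-O_d(1)$. Conversely, for each $\varepsilon>0$, the value $\tau=\lceil(n+\varepsilon)\gamma^{-1}\ln(1/\gamma)\rceil$ satisfies (3) for small $\gamma$. ∎

### B.2 Supporting Lemmas

**Lemma 2 (Remainder Coefficients).** *Let $\chi$ be monic of degree $d$, with roots in the closed unit disc. For $m\ge d$, write $z^m\equiv\sum_{j=0}^nr_{m,j}z^j\pmod\chi$. Then*
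$$|r_{m,j}|\le a_{m,j}:=\binom mj\binom{m-j-1}{n-j},\qquad \frac{a_{m+1,j}}{a_{m,j}}\le\frac m{m-n}.$$
*For $\chi=(z-1)^d$, we have $r_{m,j}=(-1)^{n-j}a_{m,j}$. For $\chi=(z+1)^d$, we have $r_{m,j}=(-1)^{m+n}a_{m,j}$.*

*Proof.* For distinct roots $\lambda_i$, apply Cramer's rule to $\sum_jr_{m,j}\lambda_i^j=\lambda_i^m$. The resulting ratio of alternants is
$$r_{m,j}=(-1)^{n-j}s_{(m-n,1^{n-j})}(\lambda_1,\dots,\lambda_d),$$
where $s_\nu$ denotes a Schur polynomial. By continuity, this also holds for repeated roots. This Schur polynomial is homogeneous of degree $m-j$ and has nonnegative coefficients (Macdonald, 1995, Chapter I). On the unit polydisc, its modulus is therefore largest at $(1,\dots,1)$.

At that point the remainder is $\sum_{i\le n}\binom mi(z-1)^i$. Its coefficient of $z^j$ is
$$\binom mj\sum_{l=0}^{n-j}(-1)^l\binom{m-j}l=(-1)^{n-j}a_{m,j}.$$
Homogeneity gives the value at $(-1,\dots,-1)$. Finally,
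$$\frac{a_{m+1,j}}{a_{m,j}}=\frac{m+1}{m-n}\cdot\frac{m-j}{m+1-j}\le\frac m{m-n}.\qquad∎$$

Since $a_{m,j}\le m^n$, Lemma 2 also gives
$$\|F(K)^k\|\le Ck^{d-1}\rho^k\qquad(K\in\mathcal K_\rho,\ k\ge1). \tag{8}$$

**Lemma 3 (Short Dwell Times Fail).** *If $\rho\ge1/2$ and $1\le\tau<n/(1-\rho)$, then $\rho^\tau\Lambda_\tau\ge1$.*

*Proof.* With $S$ the lower shift, $E=I+2S(I-S)^{-1}$. For $k\ge1$, the entries on the $k$-th subdiagonal of $E^\tau$ therefore equal
$$\sum_{m=1}^k2^m\binom\tau m\binom{k-1}{m-1}. \tag{9}$$
Let $e_\tau\le\Lambda_\tau$ be this value for $k=n$. It is nondecreasing in $\tau$.

If $\tau\le2n$, keep the term $m=\lceil\tau/2\rceil$ and use $\binom\tau m\ge2^{\lfloor\tau/2\rfloor}$. This gives $e_\tau\ge2^\tau\ge\rho^{-\tau}$.

If $\tau>2n$, then $e_\tau\ge e_{2n}\ge4^n$. Also $\rho>1-n/\tau\ge4^{-n/\tau}$, since $1-x\ge4^{-x}$ on $[0,1/2]$. Again $\rho^\tau e_\tau\ge1$. ∎

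## Appendix C Dynamic Regret Analysis

### C.1 Preliminaries

**Finite memory.** Write $u_t=-K^\circ x_t+v_t$, with $v_t=0$ for $t<0$. Since $F(K^\circ)^d=0$,
$$s_t=s_t^\circ+\sum_{i=0}^dh_iv_{t-i}. \tag{10}$$
Here the $h_i$ are fixed vectors, and $s_t^\circ$ is the trajectory for $v=0$, which satisfies $|s_t^\circ|\le C$. The benchmark corresponds to $v_t^*=(K^\circ-K_t)x_t^*$.

**Variation of DAC coefficients.** Let $(K_t)$ be admissible with path length at most $P$. Let $(\widetilde F_t)$ be any matrix sequence with path length at most $CP$ whose products satisfy $\|\widetilde\Phi(t,s)\|\le C\lambda^{t-s}$, for a constant $\lambda\in(0,1)$. Telescoping gives
$$\widetilde\Phi(t,t-i)-\widetilde\Phi(t-1,t-1-i)=\sum_{k=1}^i\widetilde\Phi(t,t-k+1)\big(\widetilde F_{t-k}-\widetilde F_{t-k-1}\big)\widetilde\Phi(t-k-1,t-i-1).$$
Hence $M_t^{[i]}=(K^\circ-K_t)\widetilde\Phi(t,t-i)$ satisfies
$$|M_t^{[i]}|\le C\lambda^i,\qquad\sum_t|M_t^{[i]}-M_{t-1}^{[i]}|\le C(1+i)\lambda^iP. \tag{11}$$

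**Resonance.** Alternate $K^+,K^-,\dots$, starting with $K^+$. Choose $g_0$ so that $Qg_0$ is a top eigenvector of $E^\top E$, and set $g_{t+1}=F_tg_t/\theta$. By Theorem 1, $g_{t+2}=-g_t$. After scaling, $\delta\le|g_t|\le1$ for a constant $\delta>0$. The disturbances $w_t=g_{t+1}$ then produce
$$x_t^*=(1+\theta+\dots+\theta^{t-1})\,g_t. \tag{12}$$

**Strong stability.** A gain is $(\kappa,\gamma)$-strongly stable if $\|ZF(K)Z^{-1}\|\le1-\gamma$ for some $Z$, with $|K|,\|Z\|,\|Z^{-1}\|\le\kappa$. For $\rho<1-\gamma$ and $K\in\mathcal K_\rho$, put $F=F(K)$ and $\Sigma=\sum_{k\ge0}(1-\gamma)^{-2k}(F^k)^\top F^k$. Then $\Sigma\succeq I$ and $F^\top\Sigma F\preceq(1-\gamma)^2\Sigma$. By (8), $\Sigma$ is bounded uniformly in $K$. Taking $Z=\Sigma^{1/2}$ proves the converse claim in Remark 2.

### C.2 Proof of Corollary 2

If $\theta<1$, Theorem 1 lets us apply (11) with $\widetilde F_t=F_t$ and $\lambda=\theta$. This bounds the coefficients and their path length. Since $v_t^*=\sum_{i\ge0}M_t^{[i]}w_{t-1-i}$, truncation at $H$ changes it by at most $C\theta^H$. Now apply (10).

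If $\theta\ge1$, use the resonance with costs $c_t=-\langle g_t,x\rangle$. By (12), the benchmark pays at most $-\delta^2T^2/2$. A DAC sequence as in the statement drives a fixed stable system with bounded inputs, so its state is bounded. ∎

### C.3 Proof of Theorem 3: Upper Bounds

**Good and bad windows.** By (8) and compactness, there are constants $m$ and $\varepsilon>0$ with the following property. Any $m$ consecutive admissible gains with path length at most $\varepsilon$ give a product that at least halves $|Qx|$.

Fix a benchmark and cut time into windows of length $m$. Call a window *bad* if the path length inside it exceeds $\varepsilon$, and *good* otherwise. At most $P/\varepsilon$ windows are bad.

Let $X=\max_{t\le T}|x_t^*|$. Across a good window, $y=|Qx^*|$ becomes at most $y/2+C$. Across a bad window it becomes at most $C(y+1)$, and at most $y+C$ if $\theta=1$. If $\theta<1$, every step contracts by Theorem 1. Therefore
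$$X\le\begin{cases}C,&\theta<1,\\C(1+P),&\theta=1,\\Ce^{CP},&\theta>1.\end{cases} \tag{13}$$

**A bounded surrogate.** Set $\widetilde F_t=F_t$ on good windows and $\widetilde F_t=0$ on bad ones. This sequence has path length at most $CP$. Its products satisfy $\|\widetilde\Phi(t,s)\|\le C\beta^{2(t-s)}$, where $\beta=2^{-1/(2m)}$.

Let $\tilde x_0=0$ and $\tilde x_{t+1}=\widetilde F_t\tilde x_t+w_t$, so that $|\tilde x_t|\le C$. The error $e_t=x_t^*-\tilde x_t$ obeys
$$e_{t+1}=\widetilde F_te_t+(F_t-\widetilde F_t)x_t^*.$$
The last term vanishes outside at most $CP$ steps, so $\sum_t|e_t|\le CPX$.

Let $\tilde s_t$ be the trajectory (10) for $\tilde v_t=(K^\circ-K_t)\tilde x_t$. It is bounded. By convexity and (10),
$$\sum_t\big(c_t(\tilde s_t)-c_t(s_t^*)\big)\le\sum_t|\nabla c_t(\tilde s_t)|\,|\tilde s_t-s_t^*|\le CPX. \tag{14}$$

**Regret against the surrogate.** We have $\tilde v_t=\langle\mu_t^*,\phi_t\rangle$, where
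$$\mu_t^*=\big(\beta^{-i}(K^\circ-K_t)\widetilde\Phi(t,t-i)\big)_{0\le i<T}.$$
By (11) with $\lambda=\beta^2$, we have $|\mu_t^*|\le r$ for a constant $r$, and $(\mu_t^*)$ has path length $P'\le CP$. Also $|\phi_t|\le C$. Thus
$$f_t(\mu)=c_t\Big(s_t^\circ+\sum_{i=0}^dh_i\langle\mu,\phi_{t-i}\rangle\Big)$$
is convex, with gradient norm at most $C$ on the ball of radius $r$.

Projected gradient descent on this ball, with gradients bounded by $L$, has regret $O((r^2+rP')/\eta+\eta L^2T)$ against any sequence of path length $P'$ (Zinkevich, 2003). By (10), we also have $|c_t(s_t)-f_t(\mu_t)|\le C\eta$ and $\sum_t|c_t(\tilde s_t)-f_t(\mu_t^*)|\le CP$. Since $P\le T$,
$$\sum_t\big(c_t(s_t)-c_t(\tilde s_t)\big)\le C\sqrt{T(1+P)}.$$
Adding (14) and using (13) proves all three upper bounds. ∎

**Proof of Remark 4.** Under the extra assumption,
$$c_t(\tilde s_t)-c_t(s_t^*)\le C\min\{1,|\tilde s_t-s_t^*|\}\le C\sum_{i=0}^d\min\{1,|e_{t-i}|\}.$$
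Consider the potential $\ln(1+|Qe|)$ at the starts of windows. It begins at zero and rises by at most $C$ across a bad window. Across a good window, $|Qe|$ at least halves. The potential then falls by at least $C^{-1}\sum_t\min\{1,|e_t|\}$, where the sum is over that window. Hence $\sum_{t\le T}\min\{1,|e_t|\}\le CP$, and $CP$ replaces the right side of (14). ∎

### C.4 Proof of Theorem 3: Lower Bounds

Let $\Delta$ be the diameter of $\mathcal K_\rho$. In each construction, the disturbances are deterministic and the costs are independent across steps. The controller's state $x_t$ is thus independent of $c_t$. Unspecified costs are zero.

**The square-root term.** We adapt the block argument of Zhang et al. (2018). Let $K'$ have characteristic polynomial $z^{d-1}(z-\rho)$, and let $a$ be the unit row vector along $\ell A^{d-1}$. By (4) and Cayley–Hamilton, $aF(K^\circ)=0$ and $aF(K')=\rho a$.

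Take $w_t=a^\top$ and gains in $\{K^\circ,K'\}$. For $t\ge2$, we get $ax_t^*=1$ if $K_{t-1}=K^\circ$, and $ax_t^*\ge1+\rho$ if $K_{t-1}=K'$.

Put $J=\min\{T-1,\,1+\lfloor P/\Delta\rfloor\}$, and let $k$ be the largest odd integer at most $(T-1)/J$. On $J$ consecutive blocks of length $k$, starting at $t=2$, use $c_t=\sigma_t\,ax$ with uniform random signs $\sigma_t$. The controller's expected cost is zero.

Let $\zeta_j$ be the majority sign in block $j$. For $t$ in that block, the benchmark takes $K_{t-1}=K'$ if $\zeta_j=-1$, and $K_{t-1}=K^\circ$ otherwise. This needs at most $J-1$ changes. By symmetry and Khintchine's inequality,
$$\mathbb E[\sigma_t\mid\zeta_1,\dots,\zeta_J]=\nu\zeta_j,\qquad\nu\ge(2k)^{-1/2}.$$
Hence $\mathbb E\,c_t(s_t^*)=\nu\,\mathbb E[\zeta_j\,ax_t^*]\le-\nu\rho/2$. Summing gives
$$\mathcal R_T(P)\ge Jk\nu\rho/2\ge C^{-1}\sqrt{T(1+P)}. \tag{15}$$

For the other two terms, let $N=\min\{T,\lfloor P/\Delta\rfloor\}$. If $N=0$, then $P<\Delta$ and (15) suffices. Otherwise $N\ge P/C$. Take $w_t=g_{t+1}$. Within its path length, the benchmark can follow (12) up to time $N$. It can also use $K^\circ$ throughout and keep its state bounded.

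**The quadratic term, $\theta=1$.** For $1\le t\le N$, use
$$c_t(x,u)=-\alpha\langle g_t,x\rangle+\tfrac12\xi_t|x|^2,\qquad\alpha=\delta^2/8,$$
where $\xi_t$ is Bernoulli with mean $1/(2N)$. At each step, the controller's expected cost is at least
$$\min_{y\ge0}\Big(-\alpha y+\frac{y^2}{4N}\Big)=-\alpha^2N.$$
With probability at least $1/2$, all $\xi_t$ vanish, and the resonant benchmark pays at most $-\alpha\delta^2N^2/2$. Otherwise, $K^\circ$ pays at most $CN$. Thus
$$\mathcal R_T(P)\ge\frac{\alpha\delta^2N^2}4-\alpha^2N^2-CN=\frac{\delta^4N^2}{64}-CN.$$

**The exponential term, $\theta>1$.** Use the single cost $c_N=\sigma\langle g_N,x\rangle$, with a uniform random sign $\sigma$. The controller's expected cost is zero. The benchmark follows (12) if $\sigma=-1$ and uses $K^\circ$ otherwise. Thus
$$\mathcal R_T(P)\ge\tfrac12\delta^2\theta^{N-1}-C.$$

In both cases, the subtracted term is at most a constant multiple of $\mathcal R_T(P)$, by (15). Moving it to the left side and combining with (15) completes the proof. ∎
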